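\documentclass[10pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\step}[1]{\paragraph*{\textbf{#1}}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Impossibility Theorem for Consensus Clustering and the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the scores of $n$ independent classifiers divides their variance by $n$ and never increases their mean squared loss. Consensus clustering is used in the hope of the same two benefits. This article proves that no consensus function provides both. If the number $\ell$ of clusters is large, every consensus function admits an ensemble of $99\%$ accurate partitions on which the consensus is either almost entirely wrong or, up to a constant factor, as variable as a single member. This holds for every ensemble size $n$. We then determine the trade-off up to absolute constants. Reducing the variance beyond a constant factor multiplies the worst-case loss by $\Theta(\ell)$, and the best variance factor is $\Theta(\min\{1,\ell/n\})$. If the consensus may use $r$ spare clusters, then $(\ell+r)/(r+1)$ replaces $\ell$. A random seed shared between runs makes the loss factor constant on average. All upper bounds are attained in polynomial time.
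\end{abstract}

\section{Introduction}

Consensus clustering combines many partitions of one data set into a single partition \cite{Dimitriadou,Fred,Strehl}. It is expected to deliver two things. The consensus should be at least about as good as a typical member of the ensemble, and it should depend much less on chance than a single member does.

\subsubsection*{\textmd{Quality and Stability.}}
For ensembles of real-valued predictors, both expectations are theorems that need no assumption on the ensemble. The squared loss of the average is at most the average squared loss \cite{Krogh}, and averaging $n$ independent members divides the variance by $n$.

For partitions, guarantees of this kind have required assumptions. Jain \cite{JainCJT} extended Condorcet's Jury Theorem to the mean partition when all members lie in a small ball. Outside such a ball, two runs can return very different mean partitions. He conjectured that this diversity of the consensus must be limited if quality is to be controlled. He also argued informally that stable approaches pay for their small estimation error with a large approximation error. This leads to the question studied here: \emph{Is there any way of combining partitions that is both stable and accurate on every ensemble, and if not, what does stability cost?}

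\subsubsection*{\textmd{Contribution.}}
We answer both parts of the question for arbitrary consensus functions, in Jain's setting of hard sample partitions and a soft consensus.

Theorem \ref{thm:impossible} shows that the answer to the first part is negative. A consensus function that is stable on all ensembles is almost entirely wrong on some ensemble of almost perfect members.

Theorems \ref{thm:price} and \ref{thm:seed} quantify the cost. The following table compares the worst-case loss and variance of the consensus with those of a single member. The members have at most $\ell$ clusters, $\kappa=(\ell+r)/(r+1)$, and $n$ is large.

\begin{center}
\begin{tabular}{lcc}
\hline
 & loss factor & variance factor\\
\hline
average of real-valued predictors & $1$ & $1/n$\\
best stable consensus with $\ell$ clusters & $\Theta(\ell)$ & $\Theta(\ell/n)$\\
best stable consensus with $\ell+r$ clusters & $\Theta(\kappa)$ & $\Theta(\kappa/n)$\\
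$\ell$ clusters, on average over a shared seed & $O(1)$ & $O(\log^2\ell/n)$\\
\hline
\end{tabular}
\end{center}

The consensus functions behind the upper bounds also satisfy a jury theorem that needs no small ball. Finally, Theorem \ref{thm:soft} shows that for soft sample partitions the cost rises to $\Omega(\ell^2)$, and spare clusters no longer remove it.

\subsubsection*{\textmd{Structure of the Paper.}}
Section 2 reviews earlier work and Section 3 defines quality and stability. Section 4 states the theorems, Section 5 relates them to diversity, and Section 6 lists open problems. The appendix contains all proofs.

\section{Background and Related Work}

\subsection{Guarantees for Consensus Clustering}

Topchy et al.~\cite{Topchy} and Zhou, Dudeja, and Amini \cite{Zhou} prove that a consensus recovers the ground-truth under specific noise models. Jain proves consistency of mean partitions \cite{JainAsym} and their uniqueness on small balls \cite{JainHom}. Ben-David, von Luxburg, and P\'al \cite{BenDavid} show that symmetries of the data make the minimizers of a clustering objective unstable. These results concern particular distributions or particular objectives. Our lower bounds hold for all consensus functions, and our upper bounds hold for all ensembles of hard partitions.

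\subsection{Context of the Impossibility Theorem}

The mean partition is a Fr\'echet mean. Such means depend on the sample in a Lipschitz way under upper curvature bounds \cite{Brunel}, which partition spaces do not satisfy. The closest negative result is due to Hundrieser, Eltzner, and Huckemann \cite{Hundrieser}. They show that the exact Fr\'echet mean cannot be estimated uniformly near a distribution with several means. This leaves open whether a slightly worse summary can be estimated in its place. For partitions, we show that the summary must be worse by a factor of order $\ell$, and that this order suffices.

Topological obstructions to averaging go back to Eckmann \cite{Eckmann} and Chichilnisky \cite{Chichilnisky}. They do not apply directly here, because the space of soft partitions is contractible. Chase et al.~\cite{Chase} apply the Borsuk--Ulam theorem to the output distribution of a learning algorithm in order to limit its replicability. We combine this idea with the configuration space of Alon's necklace splitting theorem \cite{Alon}. Our use of $\ell+1$ symmetric blocks, and of spare clusters as a remedy, parallels flexible stability of group actions \cite{Becker}.

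Sharing a seed between runs is the device of replicable learning \cite{Impagliazzo}, which has been applied to center-based clustering in \cite{Esfandiari}. Our seeded construction borrows from priority sampling \cite{Duffield} and from the averaging of singular retractions by Hardt and Lin \cite{Hardt}.

\section{Consensus Functions on Partition Spaces}

We identify the data points with $1,\ldots,m$ and assume $m,\ell\ge2$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. We write $x_+=\max\{x,0\}$ and $\clip(x)=\min\{x_+,1\}$. All norms are Euclidean.

\subsection{Partitions and the Intrinsic Metric}

Following \cite{JainCJT}, a \emph{partition} with at most $L$ clusters is a matrix in $[0,1]^{L\times m}$ with unit column sums, taken up to permutation of its rows. Let $\cP_L$ be the set of these partitions. The subset $\cP_L^+$ of \emph{hard} partitions consists of the binary matrices.

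Let $X$ and $Y$ be non-negative matrices with $m$ columns. We append zero rows until both have the same size and set
\[
\delta(X,Y)=\min_P\norm{X-PY},
\]
where $P$ ranges over the permutation matrices. If the identity attains the minimum, then $X$ and $Y$ are in \emph{optimal position}. Inner products of rows are non-negative, so further zero rows do not change $\delta$. Hence $\delta$ satisfies the triangle inequality. For hard partitions, $\delta^2$ is twice the number of misclassified points under the best matching of clusters. In particular, $\delta^2$ is itself a metric on $\cP_L^+$.

The \emph{accuracy} of a partition $M$ with respect to a hard ground-truth $X_*$ is
\[
\acc(M,X_*)=\frac1m\max_P\inner{M,PX_*}.
\]
For hard $M$, this is the usual fraction of correctly clustered points. For soft $M$, it is the average of the agreement function of \cite{JainCJT}.

\subsection{Quality and Stability}

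An \emph{ensemble} is a probability distribution $Q$ on $\cP_\ell^+$. Fix $n\ge1$, $r\ge0$, and $L=\ell+r$. A \emph{consensus function with $r$ spare clusters} is any map $\Phi$, possibly randomized, that sends samples $\cS_n=(X_1,\ldots,X_n)\in(\cP_\ell^+)^n$ to partitions in $\cP_L$. It is \emph{unanimous} if $\Phi(X,\ldots,X)=X$ for all $X$.

A \emph{run} draws $\cS_n$ i.i.d.\ from $Q$ and applies $\Phi$. Let $X,X'$ be independent draws from $Q$, and let $M,M'$ be the outputs of two independent runs. We compare the members and the consensus by means of
\begin{align*}
F_Q(X_*)&=\E\,\delta(X,X_*)^2, & R_Q(X_*)&=\E\,\delta(M,X_*)^2,\\
G_Q&=\E\,\delta(X,X')^2, & V_Q&=\E\,\delta(M,M')^2.
\end{align*}
The first line measures loss and the second measures diversity. The \emph{loss factor} $\beta(\Phi)$ and the \emph{variance factor} $\eta(\Phi)$ are the smallest numbers such that
\[
R_Q(X_*)\le\beta(\Phi)\,F_Q(X_*)\qquad\text{and}\qquad V_Q\le\eta(\Phi)\,G_Q
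\]
for all ensembles $Q$ and all $X_*\in\cP_\ell^+$. A factor is infinite if no such number exists. Informally, $\Phi$ is \emph{stable} if $\eta(\Phi)$ is small.

Returning the first sample partition gives $\beta=\eta=1$. A \emph{mean partition} minimizes the Fr\'echet function $Z\mapsto\frac1n\sum_i\delta(X_i,Z)^2$. It has $\beta\le4$ by the triangle inequality.

\section{The Price of Stability}

\subsection{The Impossibility Theorem}

\begin{theorem}[Impossibility Theorem]\label{thm:impossible}
Let $p$ be a prime with $\ell<p\le2\ell$, let $\varepsilon=1-\ell/p$, and let $m\ge p^3$. For every $n$ and every consensus function without spare clusters, there are an ensemble $Q$ and a ground-truth $X_*\in\cP_\ell^+$ with the following properties:
\begin{enumerate}
\item Every partition $X$ in the support of $Q$ has $\acc(X,X_*)\ge1-3\varepsilon$, and $G_Q\le6\varepsilon m$.
\item The consensus $M$ satisfies
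\[
\E\acc(M,X_*)\le\frac3p+5\left(\frac{V_Q}{\varepsilon m}\right)^{1/3}\le\frac3p+10\,\eta(\Phi)^{1/3}.
\]
\end{enumerate}
\end{theorem}

By the prime number theorem, $\varepsilon$ can be chosen close to any given value in $(0,1/2)$ once $\ell$ is large. Hence a consensus function that keeps even a modest accuracy on these ensembles has $V_Q\ge c\varepsilon m$ on one of them. For a hard consensus, this means that two runs disagree on a fixed fraction of the data, however large $n$ is.

The proof applies verbatim, with $V_Q=0$, to every continuous map $Q\mapsto M$ from ensembles to $\cP_\ell$. For example, let $\ell=306$ and $p=307$. Then every such map sends some ensemble whose members are all more than $99\%$ accurate to a consensus that is less than $1\%$ accurate.

The ensembles in the proof describe a familiar situation. The data consist of $p$ blocks, slightly more than the $\ell$ available clusters, and each member merges randomly chosen pairs of blocks. An accurate consensus must single out some blocks for merging. A topological argument finds a position of the blocks at which the consensus function has no preference on average. There it either decides at random, which is unstable, or treats all blocks alike in every run. Since $p$ is a prime larger than $\ell$, the latter forces every cluster to be spread evenly over all blocks.

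\subsection{The Optimal Trade-Off}\label{sec:tradeoff}

\begin{theorem}[Price of Stability]\label{thm:price}
Consider consensus functions with $r\ge0$ spare clusters for samples of size $n$, and let $\kappa=(\ell+r)/(r+1)$.
\begin{enumerate}
\item For every $m$, there is a deterministic and unanimous consensus function $\Phi_r$ with
\[
\beta(\Phi_r)\le C\kappa\qquad\text{and}\qquad\eta(\Phi_r)\le C\kappa/n.
\]
\item If $m\ge4\ell^3$, then every consensus function with $\eta(\Phi)<1/256$ has $\beta(\Phi)\ge c\kappa$.
\item If $m\ge4\ell^3$, then every unanimous consensus function has $\eta(\Phi)\ge c\min\{1,\kappa/n\}$.
\end{enumerate}
\end{theorem}

The trade-off is abrupt. As soon as a consensus function reduces the variance by a fixed constant factor, it pays the full price $\kappa$. At that price, the optimal variance reduction is already available.

We now define $\Phi_r$. For a hard partition $X$, let $v_j(X)\in\R^m$ be the indicator vector of the cluster that contains point $j$, scaled to unit length. Given a sample $\cS_n$, proceed as follows:
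\begin{enumerate}
\item \emph{Average.} Compute $a_j=\frac1n\sum_iv_j(X_i)$ and $\sigma_j^2=1-\norm{a_j}^2$. Call $j$ a \emph{core point} if $\sigma_j^2<1/9$.
\item \emph{Group.} Put core points $j$ and $k$ in the same class if $\norm{a_j-a_k}<\sqrt2/3$. This is an equivalence relation by Lemma \ref{lem:group}. Form a matrix $Y$ with one row per class. The row has entry $w_j=\clip(2-18\sigma_j^2)$ at each point $j$ of the class and is zero elsewhere.
\item \emph{Shrink.} Let $x_1\ge x_2\ge\cdots$ be the norms of the rows of $Y$, continued by zeros. Replace every non-zero row $y$ by $(1-\tau/\norm y)_+\,y$, where
\[
\tau=\Big(\frac1{r+1}\sum_{k=\ell+1}^{L+1}x_k^2\Big)^{1/2}.
\]
At most $L$ non-zero rows remain, because $\tau\ge x_{L+1}$.
\item \emph{Complete.} Add or delete zero rows to obtain exactly $L$ rows. In each column, distribute the missing mass evenly over all $L$ entries.
\end{enumerate}
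The procedure needs $O(nm^2+m^3+Lm)$ arithmetic operations and never aligns cluster labels. Step 1 is a normalized form of evidence accumulation \cite{Fred}. The factor $\kappa$ arises only in Step 3.

\subsection{Shared Seeds}

The bad ensemble of Theorem \ref{thm:impossible} depends on the consensus function. This suggests drawing the function at random once and using it for all runs.

Let $r=0$ and $q=\lceil\ln\ell\rceil+2$. The \emph{seed} is a $(2q\times m)$-matrix $\Gamma$ with independent $N(0,1/(2q))$ entries. The consensus function $\Phi_\Gamma$ replaces Step 3 by the following step:
\begin{enumerate}
\item[3$'$.] \emph{Select.} Give each row $y_k$ of $Y$ the score $z_k=\norm{\Gamma y_k}^2$. Let $\tau$ be the $(\ell+1)$-th largest score, where the scores are continued by zeros. Delete all rows with $z_k\le\tau$. If $\tau>0$, multiply each remaining row by $\clip(q\ln(z_k/\tau))$.
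\end{enumerate}

\begin{theorem}\label{thm:seed}
For every ensemble $Q$ and every $X_*\in\cP_\ell^+$, the consensus function $\Phi_\Gamma$ satisfies
\[
\E_\Gamma\,R_Q(X_*)\le C\,F_Q(X_*)\qquad\text{and}\qquad\E_\Gamma\,V_Q\le\frac{C\log^2\ell}{n}\,G_Q.
\]
\end{theorem}

Thus every fixed seed is subject to the Impossibility Theorem, whereas every fixed ensemble is handled well by most seeds.

\subsection{A Jury Theorem}

The loss factor is a worst-case guarantee. When the members are competent on every data point, both constructions do much better than the members.

\begin{proposition}\label{prop:jury}
Let $X_*\in\cP_\ell^+$. Suppose that $\E\inner{v_j(X),v_j(X_*)}\ge0.98$ for all $j$, where $X$ is drawn from $Q$. Then $\Phi_r$ and $\Phi_\Gamma$ return exactly $X_*$ with probability at least $1-me^{-cn}$.
\end{proposition}

Competence here is the expected cosine similarity between the reported and the true cluster of a point. The required level is high, but the support of $Q$ is unrestricted and the error rate of the members need not decrease with $\ell$.

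\subsection{Soft Sample Partitions}

The upper bound of Theorem \ref{thm:price} depends essentially on the sample partitions being hard.

\begin{theorem}\label{thm:soft}
Let samples, ensembles, and ground-truths range over $\cP_\ell$ instead of $\cP_\ell^+$, and let $m\ge128\ell^3$. Then for all $n$ and $r$, every consensus function with $\eta(\Phi)<c$ has $\beta(\Phi)\ge c\ell^2$.
\end{theorem}

\section{The Role of Diversity}

\subsection{Diversity of the Consensus}

The diversity of the consensus can be limited in two ways. One can restrict the ensemble, as in \cite{JainCJT}, or one can change the consensus function. Our results describe the second way. In one respect, they support Jain's conjecture: limiting the diversity of the consensus on all ensembles does control its quality.

\begin{proposition}\label{prop:control}
Every unanimous consensus function satisfies $\beta(\Phi)\le(4n+1)\,\eta(\Phi)$.
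\end{proposition}

However, such a limit is not necessary for a bounded loss factor, and it is harmful in the worst case. The mean partition has loss factor at most $4$. By Theorem \ref{thm:price}, every consensus function with $\ell$ clusters and loss factor $o(\ell)$ passes on a constant fraction of the diversity of some ensemble. In this sense, diversity of the consensus is a necessary condition for quality.

\subsection{Estimation and Approximation Error}

Theorem \ref{thm:price} also turns the informal conflict between estimation and approximation error into a tight bound. Let $\alpha$ be the expected approximation ratio of $\Phi$, that is, the smallest number with $\E F_Q(M)\le\alpha\min_{Z\in\cP_\ell}F_Q(Z)$ for all $Q$. Some member $X$ of $Q$ satisfies $F_Q(X)\le G_Q\le4\min_ZF_Q(Z)$. Hence the triangle inequality gives $\beta\le2\alpha+2$ and $\alpha\le8\beta+8$. The best approximation ratio of a stable method is therefore $\Theta(\ell)$ when there are no spare clusters.

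No smoothing or regularization of the mean partition can avoid this ratio. One remedy is a shared seed. Another is to relax the number of clusters: with $10\%$ spare clusters we have $\kappa\le11$, and partitions can be averaged as well as real-valued predictors, up to absolute constants.

\section{Conclusion}

No fixed consensus function with $\ell$ clusters is both stable and accurate on all ensembles. With $r$ spare clusters, the price of stability is $\Theta((\ell+r)/(r+1))$, and a shared seed makes it constant on average. These are worst-case statements, and we have not optimized the constants. Three questions remain open: whether the lower bounds hold for $m$ much smaller than $\ell^3$, whether the factor $\log^2\ell$ in Theorem \ref{thm:seed} is needed, and whether the order $\ell^2$ in Theorem \ref{thm:soft} is attained.

\appendix
\small

\section{Proofs of the Lower Bounds}

\subsection{A Balancing Lemma}

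We use Dold's theorem \cite{Dold}, in the form of \cite[Theorem 6.2.6]{Matousek}: for a non-trivial finite group, there is no continuous equivariant map from an $(N-1)$-connected space to a sphere of dimension $N-1$ on which the group acts freely.

Fix a prime $p$ and integers $T\ge1$ and $m_0\le m$. Set
\[
s=m_0/p\qquad\text{and}\qquad N=(T+1)(p-1).
\]
Let $\cU$ be the set of non-negative $(p\times m_0)$-matrices with unit column sums. We index the rows $u_k$ of $U\in\cU$ by $k\in\Z_p$ and extend them by zeros to vectors in $\R^m$. The \emph{shift} $U^+$ has $u_k$ as its row $k+1$. A point $j\le m_0$ is \emph{fractional} if column $j$ is not binary. We call $U$ \emph{balanced} if all row sums equal $s$ and at most $N$ points are fractional.

A \emph{symmetric family} consists of distributions $Q_U$, $U\in\cU$, on a fixed finite set of partitions, such that $Q_U$ is continuous in $U$ and $Q_{U^+}=Q_U$. A \emph{test with constant $\Lambda$} is a continuous map $h:[0,1]^m\times\cU\to[0,\infty)^{T\times p}$ with two properties:
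\begin{enumerate}
\item $h_{t,k+1}(y,U^+)=h_{t,k}(y,U)$ for all $t$ and $k$.
\item If $U$ is balanced, then $y\mapsto h(y,U)$ is $\Lambda$-Lipschitz.
\end{enumerate}
For a partition $M$ with rows $y_1,\ldots,y_L$, we define
\[
g_{tk}(M,U)=\Big(\sum_{i=1}^Lh_{tk}(y_i,U)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:balance}
For every consensus function, symmetric family, and test with constant $\Lambda$, there are a balanced $U$ and numbers $\gamma_1,\ldots,\gamma_T$ such that the output $M$ of a run on $Q=Q_U$ satisfies
\[
\E\sum_{t,k}\big(g_{tk}(M,U)-\gamma_t\big)^2\le\frac{\Lambda^2}{2}\,V_Q.
\]
\end{lemma}

\begin{proof}
Let $\gamma_{tk}(U)$ be the expectation of $g_{tk}(M,U)$ for a run on $Q_U$. It is a finite sum over samples, with terms that are continuous in $U$. Moreover, $\gamma_{t,k+1}(U^+)=\gamma_{tk}(U)$.

The join of $N+1$ copies of $\Z_p$ is $(N-1)$-connected. Its points are formal convex combinations with weights $\lambda_0,\ldots,\lambda_N$ and colors $k_0,\ldots,k_N\in\Z_p$. Given such a point, cut $[0,m_0]$ into consecutive intervals of lengths $\lambda_im_0$ and colors $k_i$. Let $u_{kj}$ be the length of the part of $[j-1,j]$ that has color $k$. This defines a continuous equivariant map from the join to $\cU$. Every matrix in its image has at most $N$ fractional points.

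To each $U$, assign its vector of row sums and the $T$ vectors $(\gamma_{tk}(U))_k$, and subtract from each vector its mean. The result lies in $W^{T+1}$, where $W\subset\R^p$ is the zero-sum subspace. The space $W^{T+1}$ has dimension $N$, and $\Z_p$ acts freely on its unit sphere because $p$ is prime. By Dold's theorem, the composed map from the join has a zero. At this zero, $U$ is balanced and $\gamma_{tk}(U)=\gamma_t$ does not depend on $k$.

If $M$ and $M'$ are in optimal position, the triangle inequality gives
\[
\norm{g(M,U)-g(M',U)}^2\le\sum_i\norm{h(y_i,U)-h(y_i',U)}^2\le\Lambda^2\delta(M,M')^2.
\]
For independent runs, the expectation of the left side is $2\,\E\norm{g-\E g}^2$. The claim follows.
\end{proof}

We also need the following consequence of the Cauchy--Schwarz inequality. If $x\in\R^p$ has at most $K$ non-zero entries, then for every $\gamma\in\R$,
\begin{equation}\label{eq:sparse}
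\sum_k(x_k-\gamma)^2\ge\norm x^2-\frac1p\Big(\sum_kx_k\Big)^2\ge\Big(1-\frac Kp\Big)\norm x^2.
\end{equation}

\subsection{Merging Ensembles}

Let $1\le d\le p/2$, and split the last $m-m_0$ points into $b\ge0$ fixed clusters. The \emph{merging ensemble} $Q_U$ generates a partition as follows. Each point $j\le m_0$ independently joins block $k$ with probability $u_{kj}$. Then $d$ disjoint pairs of blocks are chosen uniformly at random, and each pair is merged. Together with the fixed clusters, this gives at most $p-d+b$ clusters. The ensembles $Q_U$ form a symmetric family.

Let $U$ be balanced. After the fractional points are removed, the blocks are deterministic and have at most $s$ points each. On the remaining points, every member differs from the unmerged partition in at most $ds$ points. Hence any two members $X,X'$ satisfy
\begin{equation}\label{eq:diam}
\delta(X,X')^2\le2(2ds+N).
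\end{equation}

\subsection{Proof of Theorem \ref{thm:impossible}}

\step{1} Use the merging ensembles with $m_0=m$, $b=0$, $d=p-\ell=\varepsilon p$, and $T=p-1$. Then $N\le p^2\le s$. For balanced $U$, Eq.~\eqref{eq:diam} gives $\delta(X,X')^2\le6\varepsilon m$. So the first assertion holds when $X_*$ is any member of $Q_U$. It remains to choose $U$.

\step{2} For $a\in\R^p$, let $a_{(1)}\ge\cdots\ge a_{(p)}$ be its sorted entries. Set $\gap_t(a)=a_{(t)}-a_{(t+1)}$ for $1\le t<p$. If this gap is positive, the index set $I_t\subset\Z_p$ of the $t$ largest entries is unique. We call
\[
t^{-1}\sum_{k\in I_t}k\in\Z_p
\]
its \emph{leader}. Shifting $I_t$ by one shifts the leader by one. Let $H_{tk}(a)=\gap_t(a)$ if the gap is positive and $k$ is the leader of $I_t$, and let $H_{tk}(a)=0$ otherwise.

On each closed cone of vectors with a fixed ordering, $H$ is linear. For $a,a'$ in such a cone,
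\[
\norm{H(a)-H(a')}^2=\sum_t\big(\gap_t(a)-\gap_t(a')\big)^2\le4\norm{a-a'}^2.
\]
Subdividing segments shows that $H$ is $2$-Lipschitz on $\R^p$.

\step{3} Let $a_k(y)=\inner{u_k,y}/s$ and $h(y,U)=H(a(y))$. For balanced $U$, the Cauchy--Schwarz inequality gives
\[
\sum_k\inner{u_k,y}^2\le s\sum_{k,j}u_{kj}y_j^2=s\norm y^2.
\]
So $h$ is a test with constant $2/\sqrt s$. Choose $U$ by Lemma \ref{lem:balance}, and set $Q=Q_U$ and $\nu=V_Q/(\varepsilon m)$.

For each $t$, a row of $M$ contributes to at most one of the numbers $g_{tk}$. Hence at most $\ell$ of them are non-zero. Eq.~\eqref{eq:sparse} and the lemma yield
\begin{equation}\label{eq:gaps}
\E\sum_{i=1}^\ell\norm{\gap(a(y_i))}^2=\E\norm g^2\le\frac{2V_Q}{\varepsilon s}=2p\nu.
\end{equation}

\step{4} Each cluster of $X_*$ consists of at most two blocks, and at most $s$ points are fractional. Therefore
\[
\acc(M,X_*)\le\frac1p+\frac2p\sum_ia_{(1)}(y_i).
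\]
For a non-negative vector $a$ and an integer $1\le K\le p$, we have
\[
a_{(1)}=\sum_{t<K}\gap_t(a)+a_{(K)}\le\sqrt{K-1}\,\norm{\gap(a)}+\frac1K\sum_ka_k.
\]
The columns of $M$ sum to one, so $\sum_{i,k}a_k(y_i)=p$. With Eq.~\eqref{eq:gaps}, the Cauchy--Schwarz inequality, and $\ell\le p$, we obtain
\[
\E\acc(M,X_*)\le\frac1p+2\sqrt{2(K-1)\nu}+\frac2K.
\]
Take $K=\min\{p,\lceil\nu^{-1/3}\rceil\}$, and $K=p$ if $\nu=0$. The right side is then at most $3/p+(2+2\sqrt2)\nu^{1/3}$. Since $\nu\le6\eta(\Phi)$, the second assertion follows. \qed

\subsection{Proof of Proposition \ref{prop:control}}

We use the argument behind the Cram\'er--Rao inequality. Assume that $\eta=\eta(\Phi)$ is finite, fix $Q$ and $X_*$, and write $F=F_Q(X_*)$. Let $B_1,\ldots,B_n$ be independent Bernoulli variables with mean $t$. Draw $X_i$ from $Q$ if $B_i=1$, and set $X_i=X_*$ otherwise. This defines an ensemble $Q_t$. Since $\delta^2$ is a metric on hard partitions, $G_{Q_t}\le2tF$. Hence $D=\delta(M,X_*)$ satisfies
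\[
\Var_tD\le V_{Q_t}/2\le\eta tF.
\]
The function $f(t)=\E_tD$ is a polynomial, and $f(0)=0$ by unanimity. For $0<t<1$,
\[
f'(t)=\frac{\operatorname{Cov}_t(D,\sum_iB_i)}{t(1-t)}\le\sqrt{\frac{n\Var_tD}{t(1-t)}}\le\sqrt{\frac{n\eta F}{1-t}}.
\]
Integration gives $f(1)\le2\sqrt{n\eta F}$. Thus $R_Q(X_*)=f(1)^2+\Var_1D\le(4n+1)\eta F$. \qed

\subsection{Proof of Theorem \ref{thm:price}, Assertions 2 and 3}

Assertion 3 follows from Assertion 2 and Proposition \ref{prop:control}. We prove Assertion 2.

\step{1} Let $Q$ be uniform on two distinct hard partitions $X,X'$. Then $F_Q(X)=F_Q(X')=\delta(X,X')^2/2$, and $R_Q(X)+R_Q(X')\ge\delta(X,X')^2/2$. So every consensus function has $\beta\ge1/2$, and we may assume $\kappa\ge100$.

\step{2} By Bertrand's postulate, there is a prime $p$ with $\ell/2<p\le\ell$. From $\ell\ge(\kappa-1)(r+1)$ we get
\[
p\ge49(r+1)\qquad\text{and}\qquad p\ge\kappa(r+1)/3.
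\]
Use the merging ensembles with
\[
T=1,\qquad s=4p,\qquad m_0=ps,\qquad d=2r+1,\qquad b=\ell+d-p.
\]
Their members have at most $\ell$ clusters. We have $1\le b<\ell$ and $m\ge4\ell^3\ge(b+1)ps$. So we can give each fixed cluster at least $ps$ points. Note that $N\le s/2$.

\step{3} Define $h_k(y,U)=(1-2\norm{y-u_k}/\sqrt s)_+$. For balanced $U$, distinct rows satisfy $\norm{u_k-u_{k'}}^2\ge2(s-N)\ge s$. So the functions $h_k$ are positive on disjoint open balls, and $h$ is a test with constant $2/\sqrt s$. Choose $U$ and $\gamma$ by Lemma \ref{lem:balance}, and let $X_*$ be a member of $Q=Q_U$. By Eq.~\eqref{eq:diam},
\begin{equation}\label{eq:small}
F_Q(X_*)\le8(r+1)s\qquad\text{and}\qquad G_Q\le8(r+1)s.
\end{equation}

\step{4} Suppose that $R_Q(X_*)\le ps/256$. By Markov's inequality, $\delta(M,X_*)^2\le ps/128$ with probability at least $1/2$. Consider this event, with $M$ and $X_*$ in optimal position.

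A row of $M$ that is matched to a fixed cluster has norm at least $\sqrt{ps}-\sqrt{ps/128}\ge\sqrt s/2$ on that cluster. Hence $h$ vanishes at this row. Only $L-b=p-r-1$ other rows exist. Thus $g_k=0$ for at least $r+1$ indices $k$.

The partition $X_*$ has $p-2d$ unmerged blocks $B_k$. Let $y_k$ be the row of $M$ matched to $B_k$. Summing over these blocks gives
\[
\sum_k\norm{y_k-u_k}^2\le2\delta(M,X_*)^2+2\sum_k\norm{\mathbf 1_{B_k}-u_k}^2\le\frac{ps}{64}+4N\le\frac{ps}{64}+2s.
\]
At most $p/4+32$ terms on the left exceed $s/16$. Thus $g_k\ge1/2$ for at least $3p/4-2d-32\ge r+1$ indices $k$.

\step{5} Pair $r+1$ indices of the first kind with $r+1$ indices of the second kind. Each pair contributes at least $1/8$ to $\sum_k(g_k-\gamma)^2$. Lemma \ref{lem:balance} gives $(r+1)/16\le2V_Q/s$. By Eq.~\eqref{eq:small}, this implies $\eta(\Phi)\ge1/256$.

Consequently, $\eta(\Phi)<1/256$ forces $R_Q(X_*)>ps/256$. Then Eq.~\eqref{eq:small} gives
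\[
\beta(\Phi)\ge\frac{p}{2048(r+1)}\ge\frac{\kappa}{6144},
\]
which proves Assertion 2. \qed

\subsection{Proof of Theorem \ref{thm:soft}}

\step{1} Choose a prime $p$ with $8\ell<p\le16\ell$. Let $\xi=\exp(2\pi\mathrm i/p)$, $m_0=m$, and $T=1$, so that $N\le32\ell$. Given $U$, let each point $j$ independently draw $k_j\in\Z_p$ with probabilities $u_{kj}$. Rotate the $\ell$-th roots of unity by a uniformly random power of $\xi$ to obtain $\omega_1,\ldots,\omega_\ell$. Let $Q_U$ be the distribution of the soft partition with entries
\[
x_{ij}=\frac1\ell\Big(1+\operatorname{Re}\big(\omega_i\xi^{-k_j}\big)\Big).
\]
This is a symmetric family. The rows of two members can be matched so that $|\omega_i-\omega_i'|\le\pi/\ell$. For balanced $U$, any two members therefore satisfy
\begin{equation}\label{eq:softdiam}
\delta(X,X')^2\le\pi^2m/\ell^3+4N/\ell\le11m/\ell^3.
\end{equation}

\step{2} The linear map $\chi(y)=\frac{2\ell}m\sum_k\inner{u_k,y}\xi^k$ has norm at most $2\ell/\sqrt m$. Let $U$ be balanced. Since $\sum_k\xi^k=\sum_k\xi^{2k}=0$, every row $x_i$ of a member satisfies $|\chi(x_i)-\omega_i|\le4N/m\le1/4$. For all $U$, define
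\[
h_k(y,U)=\clip\big(4|\chi(y)|-1\big)\Big(1-\frac p{2\pi}\angle\big(\chi(y),\xi^k\big)\Big)_+,
\]
where $\angle\in[0,\pi]$ is the angle, and $h=0$ if $|\chi(y)|\le1/4$. At most two coordinates of $h$ are non-zero, and they sum to one if $|\chi(y)|\ge1/2$. As a function of $\chi(y)$, the vector $h$ is $Cp$-Lipschitz. So $h$ is a test with constant $C\ell^2/\sqrt m$. Choose $U$ and $\gamma$ by Lemma \ref{lem:balance}, and let $X_*$ be a member of $Q=Q_U$, written with $L$ rows $x_i$.

\step{3} Suppose that $R_Q(X_*)\le m/(1000\ell)$. With probability at least $1/2$, the rows $y_i$ of $M$ in optimal position satisfy $\sum_i|\chi(y_i)-\chi(x_i)|^2\le\ell/125$. Then fewer than $\ell/2$ of these differences exceed $1/4$. So at least $\ell/2$ rows have $\norm h^2\ge1/2$, and at most $3\ell/2$ rows have $h\ne0$. Hence $\norm g^2\ge\ell/4$, and $g$ has at most $3\ell\le p/2$ non-zero entries.

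Eq.~\eqref{eq:sparse} and Lemma \ref{lem:balance} give $\ell/16\le C\ell^4V_Q/m$. By Eq.~\eqref{eq:softdiam}, this implies $\eta(\Phi)\ge c$. If instead $R_Q(X_*)>m/(1000\ell)$, then Eq.~\eqref{eq:softdiam} gives $\beta(\Phi)\ge\ell^2/11000$. \qed

\section{Proofs of the Upper Bounds}

\subsection{Averaging and Grouping}

Let $v(X)$ be the matrix with columns $v_j(X)$, and let $A=\frac1n\sum_iv(X_i)$ be the matrix with columns $a_j$. Since $v(X)=(X^TX)^{1/2}$, the next lemma is a special case of an inequality of Araki and Yamagami \cite{Araki}. We include a direct proof.

\begin{lemma}\label{lem:embed}
Hard partitions satisfy $\norm{v(X)-v(X')}^2\le2\delta(X,X')^2$.
\end{lemma}

\begin{proof}
Let $(B_i,B_i')$ be the optimally matched clusters. Set $n_i=|B_i\cap B_i'|$ and $\mu_i=(|B_i|+|B_i'|)/2$. Then
\[
\inner{v(X),v(X')}\ge\sum_{i:\,n_i>0}\frac{n_i^2}{\sqrt{|B_i||B_i'|}}\ge\sum_{i:\,n_i>0}\frac{n_i^2}{\mu_i}\ge\sum_i(2n_i-\mu_i)=m-\delta(X,X')^2.
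\]
Both matrices have squared norm $m$, which proves the claim.
\end{proof}

For two independent runs, Lemma \ref{lem:embed} together with independence and convexity gives
\begin{equation}\label{eq:average}
\E\norm{A-A'}^2\le2G_Q/n\qquad\text{and}\qquad\E\norm{A-v(X_*)}^2\le2F_Q(X_*).
\end{equation}

\begin{lemma}\label{lem:group}
Let $\theta=\sqrt2/3$.
\begin{enumerate}
\item Any two core points satisfy $\norm{a_j-a_k}<\theta$ or $\norm{a_j-a_k}>2\theta$. Hence the relation in Step 2 is an equivalence relation.
\item There are at most $2\ell$ classes.
\item The matrices computed from any two samples satisfy $\delta(Y,Y')\le36\norm{A-A'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\sigma_j^2=\frac1n\sum_i\norm{v_j(X_i)-a_j}^2$.

(1) Let $\rho=\norm{a_j-a_k}$. Each vector $v_j(X_i)-v_k(X_i)$ has norm $0$ or $\sqrt2$. Their mean squared norm is therefore $\sqrt2$ times their mean norm, and so at least $\sqrt2\rho$. Their variance is at most $(\sigma_j+\sigma_k)^2<4/9$. Thus $\sqrt2\rho-\rho^2<4/9$, which is equivalent to $(\rho-\theta)(\rho-2\theta)>0$.

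(2) Choose one point from each class. Call a chosen point $j$ \emph{typical} in $X_i$ if $\norm{v_j(X_i)-a_j}\le\theta$. By Markov's inequality, each chosen point is typical in more than half of the sample partitions. By (1), a cluster of $X_i$ contains at most one typical point. Double counting proves the claim.

(3) Call $j$ \emph{steady} if it is a core point for both samples and $\norm{a_j-a_j'}<\theta/2$. By (1), two steady points share a class for one sample if and only if they do so for the other. So we can match the classes that share a steady point, and match all other classes to zero rows.

If $j$ is steady, or is not a core point for both samples, then column $j$ contributes $(w_j-w_j')^2$ to the squared distance. Here $|w_j-w_j'|\le36\norm{a_j-a_j'}$, because $\norm{a_j},\norm{a_j'}\le1$. Every other column has $\norm{a_j-a_j'}^2\ge1/18$ and contributes at most $2\le36\norm{a_j-a_j'}^2$.
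\end{proof}

\subsection{Proof of Theorem \ref{thm:price}, Assertion 1}

\step{1} Let $Y,Y'$ be in optimal position, with thresholds $\tau\le\tau'$ in Step 3. Taking row norms and sorting are non-expansive operations. Hence $\tau'-\tau\le\delta(Y,Y')/\sqrt{r+1}$.

Let $S_\tau$ denote row-wise shrinkage by $\tau$. On each row, it is the proximal map of $\tau\norm\cdot$, so it is non-expansive. At most $L$ rows of $Y$ have norm larger than $\tau$. Therefore
\[
\norm{S_\tau Y-S_{\tau'}Y'}\le\norm{S_\tau Y-S_{\tau'}Y}+\norm{Y-Y'}\le\sqrt L\,(\tau'-\tau)+\delta(Y,Y')\le2\sqrt\kappa\,\delta(Y,Y').
\]

\step{2} Step 4 projects every column orthogonally onto the hyperplane of vectors with unit sum. This commutes with row permutations and so does not increase $\delta$. The result is a partition, because the column sums were at most one. With Lemma \ref{lem:group}, we obtain
\[
\delta\big(\Phi_r(\cS_n),\Phi_r(\cS_n')\big)\le72\sqrt\kappa\,\norm{A-A'}.
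\]

\step{3} For the sample $(X_*,\ldots,X_*)$, we have $A=v(X_*)$, $Y=X_*$, and $\tau=0$. So $\Phi_r$ is unanimous. Apply Part 2 first to two independent samples, and then to one random sample and $(X_*,\ldots,X_*)$. Both bounds follow from Eq.~\eqref{eq:average}, with $C=2\cdot72^2$. \qed

\subsection{Proof of Proposition \ref{prop:jury}}

We have $0.98>35/36$. By Hoeffding's inequality and a union bound, $\inner{a_j,v_j(X_*)}\ge35/36$ holds for all $j$ with probability at least $1-me^{-cn}$. On this event,
\[
\sigma_j^2+\norm{a_j-v_j(X_*)}^2=2-2\inner{a_j,v_j(X_*)}\le1/18.
\]
So every point is a core point with $w_j=1$ and $\norm{a_j-v_j(X_*)}\le\theta/2$. Points in the same cluster of $X_*$ have $\norm{a_j-a_k}\le\theta$, and points in different clusters have $\norm{a_j-a_k}\ge\sqrt2-\theta=2\theta$. By Lemma \ref{lem:group}, $Y=X_*$. Steps 3 and 4 leave this matrix unchanged, and so does Step 3$'$ almost surely. \qed

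\subsection{Proof of Theorem \ref{thm:seed}}

Let $\Psi$ denote Step 3$'$. Call a non-negative matrix \emph{admissible} if it has at most $2\ell$ non-zero rows and these have disjoint supports. By Lemma \ref{lem:group}, Step 2 returns an admissible matrix. In Parts 1--5, expectations refer to $\Gamma$.

\step{1} Let $y_k$ be the non-zero rows of an admissible matrix, and let $x_k=\norm{y_k}$. The rows are orthogonal. Hence $z_k=x_k^2\zeta_k$, where the $\zeta_k$ are independent Gamma variables with shape and rate $q\ge3$. We have $\E\zeta_k=1$ and $\E\zeta_k^{-1}\le3/2$. The density of $\ln\zeta_k$ is
\[
f(u)=\frac{q^q}{(q-1)!}\exp(qu-qe^u).
\]
Using $k^k\le e^kk!$ at the maxima of $f(u)$ and $e^uf(u)$, we find
\begin{equation}\label{eq:density}
(1+e^u)f(u)\le2q+1,\qquad f(u+h)\le e^{qh}f(u)\quad(h\ge0).
\end{equation}
Let $\omega_k=\zeta_k^{-1}\I\{\zeta_k<e^{-3}\}$. Then
\begin{equation}\label{eq:tail}
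\zeta_k^{-1}\le e^3+\omega_k,\qquad\E\omega_k\le qe^q\int_0^{e^{-3}}\zeta^{q-2}\,d\zeta=\frac q{q-1}e^{3-2q}\le\ell^{-2}.
\end{equation}

\step{2} In Parts 2--4, we show that admissible matrices satisfy
\begin{equation}\label{eq:meansq}
\E\,\delta\big(\Psi(Y),\Psi(Y')\big)^2\le Cq^2\delta(Y,Y')^2.
\end{equation}
Put $Y$ and $Y'$ in optimal position, and connect each of them by a segment to their entrywise minimum. The squared lengths of the two segments sum to $\delta(Y,Y')^2$. So it suffices to treat one segment $Y_t$, $0\le t\le1$. For $0<t<1$, the matrix $Y_t$ is admissible, and each derivative $\dot y_k$ is supported within the support of $y_k$.

Almost surely, $\Gamma$ is injective on the span of the two endpoints of each row. Then $t\mapsto\Psi(Y_t)$ is locally Lipschitz on $(0,1)$. It is also continuous at the endpoints: vanishing rows have vanishing output, and if $\tau\to0$, then the multipliers of all other rows tend to one. By the Cauchy--Schwarz inequality and Fubini's theorem, it remains to prove
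\[
\E\norm{\partial_t\Psi(Y_t)}^2\le Cq^2\norm{\dot Y}^2
\]
for each fixed $t\in(0,1)$. This is trivial if $Y_t$ has at most $\ell$ non-zero rows, so we assume that it has more.

\step{3} Almost surely, the scores are distinct and none of them equals $e^{1/q}\tau$. Let $J$ be the index with $z_J=\tau$, let $W=\{k:\tau<z_k<e^{1/q}\tau\}$, and let
\[
D_k=\partial_t\ln z_k=2\inner{\Gamma y_k,\Gamma\dot y_k}/z_k.
\]
Row $k$ of $\partial_t\Psi(Y_t)$ is $\psi_k\dot y_k+q\,\I\{k\in W\}(D_k-D_J)y_k$, where $\psi_k\in[0,1]$ is the multiplier of the row. Hence
\begin{equation}\label{eq:three}
\norm{\partial_t\Psi(Y_t)}^2\le3\norm{\dot Y}^2+3q^2\sum_kx_k^2D_k^2+3q^2D_J^2\sum_{k\in W}x_k^2.
\end{equation}
Write $\dot y_k=\lambda y_k/x_k+y^\perp$, where $y^\perp$ is orthogonal to $y_k$ and hence to all rows. Given all vectors $\Gamma y_i$, the variable $D_k$ is normal with mean $2\lambda/x_k$ and variance $2\norm{y^\perp}^2/(qz_k)$. Thus
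\[
\E\big[D_k^2\mid(\Gamma y_i)_i\big]\le4\norm{\dot y_k}^2(1+\zeta_k)/z_k.
\]
This gives $\E\sum_kx_k^2D_k^2\le10\norm{\dot Y}^2$. For $k\in W$, we have $x_k^2\le2z_J/\zeta_k$. Therefore
\[
\E\Big[D_J^2\sum_{k\in W}x_k^2\Big]\le8\sum_j\norm{\dot y_j}^2E_j,\qquad E_j=\E\Big[\I\{J=j\}(1+\zeta_j)\sum_{k\in W}\zeta_k^{-1}\Big].
\]

\step{4} We show that $E_j\le C$. By Eq.~\eqref{eq:tail} and independence,
\[
E_j\le e^3\,\E\big[\I\{J=j\}(1+\zeta_j)|W|\big]+2\cdot2\ell\cdot\ell^{-2}.
\]
Let $f_k$ be the density of $\ln z_k$, which is a translate of $f$. Let $\pi_k(u)$ be the probability that exactly $\ell-1$ of the variables $\ln z_i$ with $i\ne j,k$ exceed $u$. By Eq.~\eqref{eq:density},
\[
\E\big[\I\{J=j\}|W|\;\big|\;\ln z_j=u\big]=\sum_{k\ne j}\pi_k(u)\int_u^{u+1/q}f_k\le\frac2q\sum_{k\ne j}\pi_k(u)f_k(u).
\]
The last sum is the density of the $\ell$-th largest of the variables $\ln z_k$, $k\ne j$. So it integrates to one. Multiplying by $(1+e^u/x_j^2)f_j(u)\le2q+1$ and integrating over $u$ gives $E_j\le5e^3+2$. Together with Eq.~\eqref{eq:three}, this proves Eq.~\eqref{eq:meansq}.

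\step{5} Let $Y$ be admissible, with rows ordered so that $x_1\ge x_2\ge\cdots$. We show that
\begin{equation}\label{eq:seedloss}
\E\norm{\Psi(Y)-Y}^2\le C\sum_{k>\ell}x_k^2\le C\,\delta(Y,X_*)^2.
\end{equation}
The second inequality holds because $X_*$ has at most $\ell$ non-zero rows. For the first, we may again assume that $Y$ has more than $\ell$ non-zero rows.

Let $B$ be the set of rows whose scores are not among the $\ell$ largest. Let $\tau_k\ge\tau$ be the $\ell$-th largest score of the rows other than $k$. It is independent of $z_k$. Row $k$ is changed only if $z_k<e^{1/q}\tau_k$. By Eq.~\eqref{eq:density}, this has probability at most $e\,\Prob(z_k<\tau_k)=e\,\Prob(k\in B)$. Thus $\E\norm{\Psi(Y)-Y}^2\le e\,\E\sum_{k\in B}x_k^2$.

Since $\sum_{k\in B}z_k\le\sum_{k>\ell}z_k$, we have
\[
\sum_{k\in B}x_k^2\le\sum_{k>\ell}x_k^2+\Big(\max_{k\le\ell}\zeta_k^{-1}\Big)\sum_{k>\ell}z_k.
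\]
The two factors of the last term are independent. The maximum has expectation at most $e^3+1$ by Eq.~\eqref{eq:tail}, and $\E z_k=x_k^2$. This proves Eq.~\eqref{eq:seedloss}.

\step{6} Step 4 does not increase $\delta$ and fixes $X_*$. For fixed samples, Eqs.~\eqref{eq:meansq} and \eqref{eq:seedloss} and Lemma \ref{lem:group} therefore give
\[
\E_\Gamma\,\delta(M,M')^2\le Cq^2\norm{A-A'}^2,\qquad\E_\Gamma\,\delta(M,X_*)^2\le C\norm{A-v(X_*)}^2.
\]
Averaging over the samples with Eq.~\eqref{eq:average} completes the proof. \qed

\end{document}
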